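# Which Affordances Can Be Learned? A Two-Step Characterization for Known Intents

Claude

*Autonomous unpublished manuscript*

## Abstract

An affordance marks the state-action pairs at which actions have their intended effect. An agent that must discover its affordances can hope to generalize by searching a class of candidates. We determine for which classes this works. We consider finite episodic tasks with known intents, rewards and features, and returns in $[0,1]$. Outside the affordance the dynamics are arbitrary, and no success labels are provided. The agent must nearly match the value guaranteed by the best correct candidate. For every class, finite or infinite, one combinatorial dimension $D$ determines the worst-case number of episodes up to a polynomial. At horizon $H\ge2$ and accuracy $\varepsilon\le1/2$, this number lies between $(D-1)/3$ and $\tilde O(D^7H^4/\varepsilon^4)$. Neither bound involves the number of states, actions or candidates. The lower bound uses only deterministic two-step tasks, so these decide learnability at every longer horizon. We also show that, for fixed $H$ and $\varepsilon$, the cost in tasks with $N$ state-action pairs is always $\Theta(1)$, $\Theta(\log N)$ or $\Theta(N)$. The results concern samples, and our algorithm is not computationally efficient.

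## 1 Introduction

A child who has failed to climb a few high ledges does not go on to try every ledge in town. A handful of attempts yields a rule about what can be done, and the rule applies in unfamiliar places. Other rules seem harder to acquire: finding the one angle at which a sofa fits through a door can take many trials.

Gibson (1977) called such possibilities for action *affordances*. Khetarpal et al. (2020) gave them a definition in reinforcement learning (RL). Each action has an *intent*, which is a desired distribution over next states, and an affordance is a set of state-action pairs on which the intents are approximately achieved. Together they form a partial model of the world. That work bounds the loss from planning with a given affordance, trains affordance classifiers in experiments, and proposes bounding the number of samples needed to learn such partial models.

In this paper, we study that question when the intents are known and the affordance must be found, by exploration, in a class $\mathcal C$ of classifiers. The class says nothing about what happens when an intent fails. We therefore allow the world to be arbitrary there, including non-Markov and adversarial behavior. Intents may be stochastic, so a single transition need not reveal whether an action succeeded. We ask for a guarantee that holds for all finite episodic tasks with known rewards and returns in $[0,1]$.

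Two obstructions are easy to see. There may be many single actions, each of which is the only one that works under some candidate. The agent must then try them one by one. There may also be many two-step plans with this property. A failed plan reveals only which of its two steps failed, so the agent can do no better than binary search.

Our main result is that, up to a polynomial, these are the only obstructions. Long horizons, stochastic intents and adversarial failures cause no further difficulty. The usual bounds for model-based RL carry the logarithm of the size or covering number of the class. Ours has no such factor, which is what allows a characterization for infinite classes.

We define the dimension in Sec. 3. We then bound the value lost by removing part of an affordance (Sec. 4), and state the characterization and the three possible growth rates (Sec. 5). The learning algorithm is in Sec. 6, and the proofs are in the appendix.

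## 2 Background

Fix a set $\mathcal X$ of features. A *task* consists of:

- finite sets $\mathcal S$ and $\mathcal A$, a start state, and a horizon $H$;
- rewards $r_h(s,a,s')\ge0$ that sum to at most $1$ along every sequence of $H$ transitions;
- an intent $I_a(s)\in\mathrm{Dist}(\mathcal S)$ and a feature $\phi(s,a)\in\mathcal X$ for each pair.

Several pairs may share a feature. The agent knows the task. It may stop an episode early, and its return $G$ is the reward collected so far. Since rewards are nonnegative, acting arbitrarily instead of stopping would not lower that episode's return.

A *world* is any rule that chooses the distribution of the next state from the entire past, including the current action and all earlier episodes. A Markov decision process (MDP) is a special case. The agent does not know the world.

For $g\subseteq\mathcal X$, consider the policies that only use pairs with features in $g$. Let $v(g)$ be their largest expected return when all transitions follow the intents. The function $v$ is monotone in $g$. Backward induction gives a deterministic policy $\pi_g$ attaining $v(g)$, defined at every state and step.

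Throughout, $C$ denotes an absolute constant that may change between occurrences, and $0<\varepsilon\le1/2$.

## 3 Affordance Classes

The first definition is that of Khetarpal et al. (2020), expressed through features.

**Definition 1** (Affordance): *A set $c\subseteq\mathcal X$ is a $\xi$-affordance of a world if, whenever the agent uses a pair with $\phi(s,a)\in c$, the distribution of the next state is within total variation distance $\xi$ of $I_a(s)$.*

Suppose the agent runs $\pi_g$ and uses the features $x_1,x_2,\dots$. Let $M_h\in[0,1]$ be the reward from the first $h$ transitions plus the remaining value of $\pi_g$ under the intents. Define the *residual*

$$\Delta_h=M_{h-1}-M_h-\xi .$$

For $\xi\in[0,1]$, telescoping gives

$$|\Delta_h|\le2,\qquad \sum_h\Delta_h\ \ge\ v(g)-G-H\xi. \tag{1}$$

Under the intents, $M_h$ has conditional mean $M_{h-1}$. So if $c$ is a $\xi$-affordance,

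$$\mathbb E[\Delta_h\mid\text{past}]\le0\quad\text{whenever }x_h\in c. \tag{2}$$

An agent that knows $c$ can therefore secure $v(c)-H\xi$. We ask a learning agent to do nearly as well, knowing only a nonempty class $\mathcal C$ of subsets of $\mathcal X$.

**Definition 2** (Sample complexity): *Let $n(\mathcal C,H,\varepsilon)$ be the least $T\ge1$ with the following property, or $\infty$ if there is none. For every task of horizon $H$ and every $\xi\in[0,1]$, some agent achieves*

$$\frac1T\sum_{t=1}^T\mathbb E\,G_t\ \ge\ v(c)-H\xi-\varepsilon \tag{3}$$

*in every world, for every $c\in\mathcal C$ that is a $\xi$-affordance of that world. Define $n_N(\mathcal C,H,\varepsilon)$ in the same way using only tasks with $|\mathcal S||\mathcal A|\le N$.*

The agent need not identify $c$. In an MDP, (3) says that a uniformly chosen one of its $T$ policies is nearly as good as the benchmark in expectation.

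**Definition 3** (Width): *A family $(Y_1,c_1),\dots,(Y_m,c_m)$ with $c_i\in\mathcal C$, $Y_i\subseteq\mathcal X$ and $|Y_i|\le k$ is $k$-exclusive if*

$$Y_i\subseteq c_j\iff i=j.$$

*The width $w_k$ is the supremum of the sizes of such families. The affordance dimension of $\mathcal C$ is*

$$D=w_1+\log_2w_2.$$

Think of $Y_i$ as the features required by a $k$-step plan. Each candidate in the family affords exactly one of the plans. Clearly $1\le w_1\le w_2\le\cdots$.

Let $d$ be the larger of $1$ and the VC dimension of $\mathcal C$. The singletons of a shattered set give a $1$-exclusive family, so $d\le w_1$.

**Illustration.** Take $\mathcal X=\mathbb R$. The last column anticipates Theorem 3.

| What works | Candidates | $w_1$ | $w_2$ | Growth of $n_N$ |
|---|---|---|---|---|
| Any ledge up to some height | $(-\infty,b]$ | $1$ | $1$ | $\Theta(1)$ |
| All but one setting | $\mathbb R\setminus\{b\}$ | $2$ | $3$ | $\Theta(1)$ |
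| All but a blocked range | $\mathbb R\setminus[a,b]$ | $2$ | $\infty$ | $\Theta(\log N)$ |
| Only an admissible range | $[a,b]$ | $\infty$ | $\infty$ | $\Theta(N)$ |

In the first row the candidates are nested. In the second, each $Y_i$ must contain the missing point of every other candidate. In the third, an interval containing the outer two of three points also contains the middle one, so $w_1=2$. However, $Y_i=\{i,i+m\}$ and $c_i=\mathbb R\setminus[i+1,i+m-1]$, for $1\le i\le m$, form a $2$-exclusive family for every $m\ge2$. Disjoint intervals give the last row.

All four classes have VC dimension at most two. The first has infinite Littlestone and eluder dimensions, and the second has infinite star number. None of these familiar quantities therefore characterizes learnability here.

## 4 Value Loss Analysis

A learning agent plans with an approximation of the affordance, so it needs to know which features it can give up. Different candidates have different optimal plans, and these may use disjoint features. Nevertheless, one distribution can account for all of them.

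**Definition 4** (Reference): *An $\varepsilon$-reference for a task is a distribution $\nu$ on its features and a number $\Lambda\ge1$ such that*

$$v(c\setminus B)\ \ge\ v(c)-\varepsilon-\Lambda\,\nu(B)\qquad\text{for all }c\in\mathcal C,\ B\subseteq\mathcal X.$$

The uniform distribution on the task's features is always a reference with $\Lambda=|\mathcal S||\mathcal A|$. When $w_2$ is finite, $\Lambda$ need not depend on the size of the task.

**Theorem 1.** *Suppose $w_2<\infty$. Every task of horizon $H$ has an $\varepsilon$-reference with*

$$\log\Lambda\le C\,d\,k^2\log^2(2kw_2),\qquad k=\Big\lceil C\,\frac{dH}{\varepsilon}\log\frac H\varepsilon\Big\rceil .$$

The proof is in Appendix A.2. It summarizes each stochastic plan by $k$ features and then uses the following lemma, which explains why two steps suffice.

**Lemma 1.** *If $w_2<\infty$, then $\log w_k\le C\,d\,k^2\log^2(2kw_2)$ for every $k\ge1$.*

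Ramsey's theorem alone would bound $\log w_k$ by a multiple of $w_2$. That is exponentially too weak, because two-step tasks only force about $\log w_2$ episodes.

## 5 Sample Complexity Bound

The next theorem is the central result. The notation $\tilde O$ hides an absolute constant and a fixed power of $\log(DH/\varepsilon)$.

**Theorem 2.** *For every class $\mathcal C$, every $H\ge2$ and every $\varepsilon\le1/2$,*

$$\frac{D-1}{3}\ \le\ n(\mathcal C,H,\varepsilon)\ \le\ \tilde O\!\left(\frac{w_1\,d^4H^4\log^2(2w_2)}{\varepsilon^4}\right)\ \le\ \tilde O\!\left(\frac{D^7H^4}{\varepsilon^4}\right).$$

*In particular, $n(\mathcal C,H,\varepsilon)$ is finite if and only if $w_2$ is finite.*

The proof is in Appendix A.4. The lower bound needs only very simple tasks, which gives a reduction.

**Corollary 1.** *Suppose $n_0$ episodes suffice for $\mathcal C$, with $\varepsilon=1/2$ and $\xi=0$, on all tasks of horizon two with deterministic intents, when the world is a deterministic MDP. Then $n(\mathcal C,H,\varepsilon)=\tilde O(n_0^7H^4/\varepsilon^4)$ for all $H\ge2$ and $\varepsilon\le1/2$.*

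When $D$ is infinite, the cost grows with the size of the task. It can do so in only two ways.

**Theorem 3.** *Fix a class $\mathcal C$, a horizon $H\ge2$ and $\varepsilon\le1/2$. As $N\to\infty$,*

$$n_N(\mathcal C,H,\varepsilon)=\begin{cases}\Theta(1)&\text{if }w_2<\infty,\\ \Theta(\log N)&\text{if }w_1<\infty\text{ and }w_2=\infty,\\ \Theta(N)&\text{if }w_1=\infty.\end{cases}$$

*The constants may depend on $\mathcal C$, $H$ and $\varepsilon$.*

The proof is in Appendix A.5. The linear rate is attained by an agent that ignores $\mathcal C$. In the worst case, then, a class either saves at least an exponential in $N$ or saves only a constant factor.

**Remark 1.** The following statements are proved in Appendix A.6.

1. Horizon one cannot replace horizon two in Corollary 1. The blocked-range class has finite sample complexity at $H=1$.
2. Polynomial dependence on $H$ is unavoidable. Some class with $D\le6$ has $n(\mathcal C,H,1/2)\ge(H-1)/\log_2H$ for all $H\ge2$.
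3. Theorem 2 also covers learning which intent applies. Suppose candidates are partial functions from features to labels, and a task specifies an arbitrary intent for each pair and each label in a finite menu. Then both bounds hold with the widths of the class of graphs of these functions.

## 6 Learning Affordances by Exploration

A natural approach is to cover $\mathcal C$ under the reference $\nu$ and keep a weight for each member of the cover. The difficulty is that a failed intent can send the agent to features that $\nu$ ignores. There, the member closest to the true affordance may make false claims and lose its weight.

We address this with *guesses*, which withhold judgment on a small set and can be corrected. A guess $u$ has a center $z(u)\in\mathcal C$ and a set of doubts $Q(u)$. It vouches only for $g(u)=z(u)\setminus Q(u)$.

**Lemma 2.** *Let $\mathcal X$ be finite, $\nu\in\mathrm{Dist}(\mathcal X)$ and $\delta\in(0,1)$. There is a finite set of guesses, with a partially defined correction $(u,x)\mapsto ux$ that preserves centers, such that:*

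1. *Every guess has $\nu(Q(u))\le\delta$.*
2. *There is a set $Z$ of at most $(1380\,d/\delta^2)^d$ initial guesses.*
3. *Each $c\in\mathcal C$ has an initial guess $u_0$ with $\nu(c\setminus z(u_0))\le\delta$ and the following property. Starting from $u_0$, repeatedly replace the current guess $u$ by $ux$, for any $x\in g(u)\setminus c$. These corrections are always defined, and fewer than $2d$ of them can occur.*

The algorithm credits each guess with the value it promises. It then divides each observed residual among the guesses that vouched for that step. It never needs to decide whether an action failed.

**Algorithm 1.** The input is a task, $\xi$, $\varepsilon$, $T$, and an $(\varepsilon/2)$-reference $(\nu,\Lambda)$. Define $\lambda\in(0,1)$, $\eta$ and $\delta$ by

$$\lambda\log\frac e\lambda=\frac{\varepsilon}{54Hw_1},\qquad\eta=\frac{\lambda}{2H},\qquad\delta=\frac{\varepsilon\lambda}{12\Lambda}.$$

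Apply Lemma 2 to the features of the task. Give weight $W_1(u)=1/|Z|$ to each initial guess and zero to the others. In episode $t=1,\dots,T$:

1. **Pool the guesses.** Normalize $W_t$ to a distribution $\mu_t$, and set
$$q_t(x)=\mu_t\{u:x\in g(u)\},\qquad F_t=\{x:\mu_t\{u:x\in Q(u)\}>\lambda\}.$$
Write $v_t(u)=v(z(u)\setminus F_t)$.
2. **Plan and act.** Draw $u_t\sim\mu_t$ and run $\pi_{z(u_t)\setminus F_t}$. Record the features $x_h$ and residuals $\Delta_h$.
3. **Score.** For every guess, let
$$y_t(u)=v_t(u)-\sum_h\frac{\mathbf 1\{x_h\in g(u)\}\,\Delta_h}{q_t(x_h)+2\lambda}.$$
4. **Update.** Set $W_{t+1}(u)=W_t(u)e^{\eta y_t(u)}$. Then, for each $u$ and $h$ such that $ux_h$ is defined, add $W_t(u)/(HT)$ to $W_{t+1}(ux_h)$.

**Theorem 4.** *Suppose $w_1<\infty$. Algorithm 1 satisfies (3) in every world, for every $\xi$-affordance $c\in\mathcal C$, provided that*

$$T\ \ge\ C\,\frac{d\,w_1H^2}{\varepsilon^2}\,\log\frac{Hw_1}{\varepsilon}\,\log\frac{\Lambda Hw_1}{\varepsilon}.$$

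The proof is in Appendix A.3. The dependence on $\Lambda$ is logarithmic, so the exponentially large reference of Theorem 1 has only a polynomial cost.

## 7 Related Work

Khetarpal et al. (2020, 2021) bound the loss from planning with given affordances, for primitive actions and for options. Khetarpal et al. (2026) study the extraction of partial models from competent agents and their use in search. In classical planning, conjunctive preconditions have been learned by exploration (Walsh & Littman, 2008) and from successful plans (Stern & Juba, 2017). Our results concern exploration with an arbitrary class.

Models that fail on an unknown set of pairs were studied by Lim et al. (2013), Jiang (2018) and Vemula et al. (2020). Their guarantees involve the number of states or faulty pairs, or a cover of the state space. The linear-rate agent in Appendix A.5 follows their idea of identifying faulty pairs one at a time.

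The closest general theory is that of Appel & Kosoy (2025), whose set-valued models include ours. It extends the decision-estimation coefficient of Foster et al. (2021). Its upper bounds carry an estimation term, controlled by the cardinality or a uniform covering number of the class. These can grow with the task even for nested affordances. Chen et al. (2024) close the corresponding gap up to a polynomial for convex model classes, using a covering of decisions similar to the list of plans in Appendix A.2. The set of worlds with an affordance in $\mathcal C$ is generally not convex. To our knowledge, neither the two-step characterization nor the three rates follow from these works.

The width $w_1$ is the star number of Hanneke & Yang (2015), centered at the empty set. Li et al. (2022) relate the star number to the eluder dimension. For classes of policies, Jia et al. (2023) and Li et al. (2026) show that stochastic transitions can make learning superpolynomially harder. Corollary 1 shows that this does not happen for affordance classes.

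Several of our techniques have earlier sources. Lemma 1 adapts the method of Erdős & Hajnal (1989), in the form used for bounded VC dimension by Fox et al. (2019). Lemma 2 is a one-sided variant of the shattering-probability argument of Goel et al. (2023). Guessing when corrections occur follows Ben-David et al. (2009). The score combines specialists (Freund et al., 1997), importance weighting with feedback graphs (Alon et al., 2017), implicit exploration (Kocák et al., 2014), and a bonus for promised value (Zhang, 2022).

## 8 Discussion and Future Work

With known intents, the worst-case cost of learning from an affordance class is determined, up to a polynomial, by its exclusive families of one-step and two-step plans. This holds even when the world outside the affordance is adversarial.

The result also limits what a class alone can provide. Any class rich enough to express all intervals of one real feature has the linear rate. When such classifiers succeed in practice, they must rely on properties of the task, such as clearance around good plans, few actions, or demonstrations. Our worst case includes tasks with none of these properties.

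We have not determined the optimal exponents in Theorem 2. Algorithm 1 keeps exponentially many weights, and an efficient version is open. It would also be valuable to extend the characterization to continuously parameterized intents, where nearby intents share information.

## A Appendix

### A.1 Preliminaries

Whenever a task is fixed, we restrict $\mathcal X$ and all candidates to its finitely many features. This does not increase $d$ or any width. We write $\triangle$ for symmetric difference and $[k]=\{1,\dots,k\}$.

We use three published facts about a class of VC dimension at most $d$, where $d\ge1$, and a finitely supported distribution $\nu$.

**(Traces)** The class has at most $(e\ell/d)^d$ traces on any $\ell\ge d$ points. This is the Sauer–Shelah bound (see Blumer et al., 1989).

**(Covers)** For $\alpha\in(0,1]$, there is a subclass of size at most $e(d+1)(2e/\alpha)^d\le(30/\alpha)^d$ such that every member $c$ has $\nu(c\triangle z)\le\alpha$ for some $z$ in the subclass (Haussler, 1995).

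**(Nets)** For $\alpha\in(0,1/2]$, some subset of the support of $\nu$, of size at most $C(d/\alpha)\log(1/\alpha)$, meets every member of measure greater than $\alpha$ (Haussler & Welzl, 1987; Blumer et al., 1989).

### A.2 Proof of Value Loss Bound

**Proof of Lemma 1.** Write $w=w_2$. Take a $k$-exclusive family $(Y_i,c_i)_{i\in[m]}$ with $m\ge2$. Each $Y_i$ is nonempty, so we can write $Y_i=\{x_i^1,\dots,x_i^k\}$, allowing repetitions.

For $p=(a,b)\in[k]^2$, say that $i$ is *$p$-linked* to $j$ if

$$x_i^a\notin c_j\quad\text{and}\quad x_j^b\notin c_i.$$

This forces $i\ne j$. A *$p$-chain* is a sequence in which each term is $p$-linked to every later term. Along a chain, the pairs $(\{x_i^a,x_i^b\},c_i)$ are $2$-exclusive. So every chain has length at most $w$.

For nonempty $U\subseteq[m]$, let $\ell_p(U)\ge1$ be the length of its longest $p$-chain, and put

$$\Phi(U)=\prod_{p\in[k]^2}\ell_p(U)\ \le\ w^{k^2}.$$

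Set

$$\beta=\frac1{2k^2w},\qquad\alpha=\frac{\beta}{16k},\qquad K=(30/\alpha)^d,\qquad R=4k^2K^2.$$

We prove by induction on $t$ that

$$|U|\ge R^t\ \Longrightarrow\ \Phi(U)\ge2^t. \tag{4}$$

The case $t=0$ is immediate. Let $t\ge1$, so that $|U|\ge R\ge16/\beta$.

*Step 1: two large sets that are almost completely linked.* Let $\nu$ be the law of $x_i^a$ for uniform $(i,a)\in U\times[k]$. By (Covers), there is a map $j\mapsto\bar j$ from $U$ to itself that takes at most $K$ values and satisfies $\nu(c_j\triangle c_{\bar j})\le\alpha$. For distinct $i,j\in U$, choose an index $a(i,j)$ with $x_i^{a(i,j)}\notin c_j$. Put $a(i,i)=1$.

Color each $(i,j)\in U^2$ by

$$\big(\bar i,\ \bar j,\ a(i,\bar j),\ a(j,\bar i)\big).$$

There are at most $k^2K^2$ colors. Once the first two entries are fixed, the third depends only on $i$ and the fourth only on $j$. Hence every color class is a product set.

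Call $(i,j)$ *bad* if $i$ is not $p$-linked to $j$, where $p$ consists of the last two entries of its color. If $x_i^{a(i,\bar j)}\in c_j$, then either $i=\bar j$ or $Y_i$ meets $c_j\triangle c_{\bar j}$. For fixed $j$, the fraction of such $i$ is at most $1/|U|+k\alpha\le\beta/8$. By symmetry, at most a $\beta/4$ fraction of all pairs are bad.

The color classes with bad fraction above $\beta/2$ therefore cover at most half of $U^2$. Some other class $A\times B$ has size at least $|U|^2/(2k^2K^2)$, and so

$$|A|,\ |B|\ \ge\ 2|U|/R.$$

Let $p_0$ be the last two entries of its color.

*Step 2: completely linked subsets.* Let $A_0$ consist of the $i\in A$ for which at most $\beta|B|$ pairs in $\{i\}\times B$ are bad. Markov's inequality gives $|A_0|\ge|A|/2\ge R^{t-1}$.

Let $A_1$ be the union, over all $p$, of one longest $p$-chain in $A_0$. Then $|A_1|\le k^2w$, and $\Phi(A_1)=\Phi(A_0)\ge2^{t-1}$ by induction.

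Let $B_1$ consist of the $j\in B$ to which every member of $A_1$ is $p_0$-linked. Then

$$|B_1|\ge(1-k^2w\beta)|B|=|B|/2\ge R^{t-1},$$

so $\Phi(B_1)\ge2^{t-1}$ as well.

*Step 3: concatenation.* For every $p$ we have $\ell_p(U)\ge\sqrt{\ell_p(A_1)\ell_p(B_1)}$. A $p_0$-chain in $A_1$ followed by one in $B_1$ is again a $p_0$-chain, so

$$\ell_{p_0}(U)\ge\ell_{p_0}(A_1)+\ell_{p_0}(B_1)\ge2\sqrt{\ell_{p_0}(A_1)\ell_{p_0}(B_1)}.$$

Multiplying over $p$ gives $\Phi(U)\ge2\sqrt{\Phi(A_1)\Phi(B_1)}\ge2^t$, which proves (4).

Since $\Phi\le w^{k^2}$, it follows that $m\le R^{\,k^2\log_2w+1}$. Substituting $R=4k^2(960k^3w)^{2d}$ proves the lemma. ∎

**Proof of Theorem 1.** Let $o_c(B)$ be the expected number of steps at which $\pi_c$ uses a feature in $B$, under the intents. This measure is supported in $c$ and has total mass at most $H$. Stopping $\pi_c$ just before it first uses a feature outside $g$ shows that

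$$v(g)\ge v(c)-o_c(\mathcal X\setminus g)\qquad\text{for all }g\subseteq\mathcal X. \tag{5}$$

Apply (Nets) to the complements of the candidates, with the normalized measure $o_c$ and $\alpha=\varepsilon/(2H)$. This gives a set $Y_c\subseteq c$ of size at most $k$ such that

$$c'\in\mathcal C,\ Y_c\subseteq c'\ \Longrightarrow\ o_c(\mathcal X\setminus c')\le\varepsilon/2. \tag{6}$$

If $o_c=0$, take $Y_c=\emptyset$.

Divide $\mathcal C$ into at most $2/\varepsilon+1$ groups, on each of which $v$ varies by at most $\varepsilon/2$. In each group, choose a minimal subfamily such that every member of the group contains $Y_f$ for some chosen $f$. Such a subfamily exists because $Y_c\subseteq c$.

By minimality, for each chosen $f$ some member of the group contains $Y_f$ and none of the other sets chosen in that group. These form a $k$-exclusive family. Thus each group contributes at most $w_k$ choices.

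Let $\mathcal L$ be the list of all choices, and let $\Lambda=H|\mathcal L|\le H(2/\varepsilon+1)w_k$. Take any distribution $\nu$ with $\Lambda\nu\ge\sum_{f\in\mathcal L}o_f$. Given $c$, pick $f\in\mathcal L$ in its group with $Y_f\subseteq c$. By (5) and (6),

$$v(c\setminus B)\ \ge\ v(f)-o_f(\mathcal X\setminus c)-o_f(B)\ \ge\ v(c)-\varepsilon-\Lambda\nu(B).$$

Lemma 1 gives the stated bound on $\log\Lambda$. ∎

### A.3 Proof of Learning Bound

**Proof of Lemma 2.** Let $m=2d$, $\ell=\lceil22d/\delta^2\rceil$ and $\alpha=1/(2\ell)\le\delta$. By (Covers), $\mathcal C$ has an $\alpha$-cover with at most $(60\ell)^d\le(1380d/\delta^2)^d$ centers. For each center $z$, let

$$\mathcal B_z=\{z\setminus c:\ c\in\mathcal C,\ \nu(z\triangle c)\le\alpha\}.$$

Call a sequence of features *consistent* if one member of $\mathcal B_z$ contains all its terms. For a sequence $\sigma$ of length $j\le m$, let $p_z(\sigma)$ be the probability that appending $m-j$ independent draws from $\nu$ gives a consistent sequence.

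We first show that the empty sequence satisfies

$$p_z(\emptyset)<\delta^m. \tag{7}$$

Draw $X_1,\dots,X_\ell$ independently from $\nu$. Say that $J\subseteq[\ell]$ is *cut out* if $J=\{i:X_i\in B\}$ for some $B\in\mathcal B_z$.

If $X_1,\dots,X_m$ is consistent, fix a witnessing $B$ that depends only on these draws. The remaining draws all avoid $B$ with probability at least $1-\ell\alpha=1/2$. So $[m]$ is cut out with probability at least $p_z(\emptyset)/2$.

By (Traces), at most $(e\ell/d)^d$ sets are cut out. By exchangeability, all sets of size $m$ are equally likely to be among them. Using $\binom\ell m\ge(\ell/m)^m$,

$$p_z(\emptyset)\le\frac{2(e\ell/d)^d}{\binom\ell m}\le2\Big(\frac{4ed}{\ell}\Big)^d\le\Big(\frac{8ed}{\ell}\Big)^d<\delta^{2d},$$

because $8e<22$. This proves (7).

Now define a guess to be a pair $u=(z,\sigma)$, where $\sigma$ is consistent, has length $j\le m$, and satisfies $p_z(\sigma)<\delta^{m-j}$. A consistent sequence of length $m$ has $p_z(\sigma)=1$, so every guess has $j<m$. The initial guesses are the pairs $(z,\emptyset)$, which qualify by (7). Set

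$$Q(u)=\{x:\ p_z(\sigma x)\ge\delta^{m-j-1}\},$$

and let $ux=(z,\sigma x)$ whenever this pair is a guess. Since $\mathbb E_{x\sim\nu}\,p_z(\sigma x)=p_z(\sigma)$, Markov's inequality gives $\nu(Q(u))\le\delta$.

Given $c$, start from a center $z$ with $\nu(z\triangle c)\le\alpha$. Suppose the terms of $\sigma$ lie in $z\setminus c$, and let $x\in g(u)\setminus c$. Then the terms of $\sigma x$ also lie in $z\setminus c$, so $\sigma x$ is consistent. As $x\notin Q(u)$, the pair $ux$ is a guess. Each correction lengthens the sequence, so fewer than $2d$ can occur. ∎

The next lemma controls the denominators in the score. It is an analogue of the independence-number bound for feedback graphs.

**Lemma 3.** *Let $\mathcal X$ be finite and $\mu$ a distribution on $\mathcal C$. Put $\bar q(x)=\mu\{z:x\in z\}$ and $\theta(z)=\min_{x\in z}\bar q(x)$, with $\theta(\emptyset)=\infty$. For $\lambda\in(0,1)$,*

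$$\mathbb E_{z\sim\mu}\frac1{\theta(z)+\lambda}\le w_1\log\frac e\lambda.$$

*Proof.* Fix $r>0$. Every candidate with $\theta(z)\le r$ contains a feature with $\bar q(x)\le r$. Choose a minimal set $Y$ of such features that meets all these candidates. By minimality, each $x\in Y$ is the only element of $Y$ in some candidate. Hence $|Y|\le w_1$, and a union bound gives $\mu\{\theta\le r\}\le w_1r$. The expectation is therefore at most

$$\int_0^{1/\lambda}\min\{1,w_1/s\}\,ds\le1+w_1\log(1/\lambda).\qquad∎$$

**Proof of Theorem 4.** Fix a world and a $\xi$-affordance $c\in\mathcal C$. Write $\langle f\rangle_t=\sum_u\mu_t(u)f(u)$. By (1), $|y_t(u)|\le1+H/\lambda\le1/\eta$.

*Step 1: comparison with a corrected guess.* We have $e^s\le1+s+s^2$ for $|s|\le1$. The corrections add at most a $1/T$ fraction of the current total weight. Episode $t$ therefore multiplies the total weight by at most

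$$\exp\big(\eta\langle y_t\rangle_t+\eta^2\langle y_t^2\rangle_t+1/T\big).$$

Let $u_1^*$ be the initial guess for $c$ from Lemma 2. If episode $t$ uses a feature in $g(u_t^*)\setminus c$, set $u_{t+1}^*=u_t^*x$ for the first such feature $x$. Otherwise set $u_{t+1}^*=u_t^*$. The guess $u_t^*$ is determined before episode $t$, and it changes fewer than $2d$ times. Define

$$y_t^*=v_t(u_t^*)-\sum_h\frac{\mathbf 1\{x_h\in g(u_t^*)\cap c\}\,\Delta_h}{q_t(x_h)+2\lambda}.$$

Again $|\eta y_t^*|\le1$. In an episode without a correction, $y_t^*=y_t(u_t^*)$, so $W_{t+1}(u_{t+1}^*)\ge W_t(u_t^*)e^{\eta y_t^*}$. In an episode with a correction,

$$W_{t+1}(u_{t+1}^*)\ge\frac{W_t(u_t^*)}{HT}\ge\frac{W_t(u_t^*)\,e^{\eta y_t^*}}{eHT}.$$

The weight $W_{T+1}(u_{T+1}^*)$ is at most the total weight. Taking logarithms gives, on every run,

$$\sum_ty_t^*\le\sum_t\big(\langle y_t\rangle_t+\eta\langle y_t^2\rangle_t\big)+\frac\Gamma\eta,\qquad\Gamma=1+\log|Z|+2d\log(eHT). \tag{8}$$

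*Step 2: the corrected guess scores well.* In $y_t^*$, each residual is subtracted with a nonnegative weight. This weight is determined before the corresponding transition and vanishes unless $x_h\in c$. By (2), $\mathbb E\,y_t^*\ge\mathbb E\,v_t(u_t^*)$.

Every doubt set has measure at most $\delta$, so Markov's inequality gives $\nu(F_t)\le\delta/\lambda$. Let $z^*$ be the common center of the guesses $u_t^*$, and put $B=(c\setminus z^*)\cup F_t$. Then $c\setminus B\subseteq z^*\setminus F_t$ and $\nu(B)\le2\delta/\lambda$. The reference property yields

$$\mathbb E\,y_t^*\ge v(c)-\frac\varepsilon2-\frac{2\Lambda\delta}{\lambda}=v(c)-\frac{2\varepsilon}3. \tag{9}$$

*Step 3: the average score is bounded by the actual return.* Put $K_t=\sum_h1/(q_t(x_h)+2\lambda)$. By (1),

$$\begin{aligned}\langle y_t\rangle_t&=\langle v_t\rangle_t-\sum_h\Delta_h+\sum_h\frac{2\lambda\Delta_h}{q_t(x_h)+2\lambda}\\&\le\langle v_t\rangle_t-v_t(u_t)+G_t+H\xi+4\lambda K_t.\end{aligned}$$

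The first two terms cancel in expectation because $u_t\sim\mu_t$. By Cauchy–Schwarz,

$$\langle y_t^2\rangle_t\le2+8H\sum_h\frac{q_t(x_h)}{(q_t(x_h)+2\lambda)^2}\le2+8HK_t.$$

Let $\bar q$ and $\theta$ be as in Lemma 3, for the law of $z(u)$ under $\mu_t$. Every feature used in episode $t$ lies in $z(u_t)\setminus F_t$. For such a feature, $q_t(x)\ge\bar q(x)-\lambda$. So whatever the world does,

$$K_t\le\frac{H}{\theta(z(u_t))+\lambda}.$$

Lemma 3 gives $\mathbb E K_t\le\kappa$, where $\kappa=Hw_1\log(e/\lambda)\ge1$. Our parameters satisfy $4\lambda\kappa+\eta(2+8H\kappa)\le9\lambda\kappa=\varepsilon/6$. Hence

$$\mathbb E\big[\langle y_t\rangle_t+\eta\langle y_t^2\rangle_t\big]\le\mathbb E\,G_t+H\xi+\frac\varepsilon6. \tag{10}$$

*Step 4: conclusion.* Combining (8), (9) and (10),

$$\frac1T\sum_t\mathbb E\,G_t\ge v(c)-H\xi-\frac{5\varepsilon}6-\frac{2H\Gamma}{\lambda T}.$$

Thus (3) holds once $T\ge12H\Gamma/(\varepsilon\lambda)$. Using $d\le w_1$, we have

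$$\frac1\lambda\le C\,\frac{Hw_1}\varepsilon\log\frac{Hw_1}\varepsilon,\qquad\Gamma\le Cd\log\frac{\Lambda Hw_1}\varepsilon+2d\log T.$$

The condition on $T$ in the theorem is therefore sufficient. ∎

### A.4 Proof of Sample Complexity Bound

**Lemma 4.** *Suppose $\mathcal C$ has a $k$-exclusive family of size $m\ge2$, where $k\le H$. There is a task of horizon $H$ with deterministic intents, $3+(k-1)m$ states and $m$ actions for which the following holds. If an agent satisfies (3), with $\xi=0$ and $\varepsilon\le1/2$, in all deterministic MDPs, then*

$$1+k+\dots+k^{T-1}\ge m/2.$$

*Proof.* Write $Y_i=\{x_i^1,\dots,x_i^k\}$. Action $i$ at the start state is the first step of a separate corridor of $k$ steps, which ends at a common goal. The $h$th step has feature $x_i^h$, and its intent is to advance. At interior states, all actions have the same feature and intent. There is also a dead state. The goal and the dead state are absorbing, both under the intents and in the worlds below, and have arbitrary features. The only reward is $1$ for arriving at the goal at step $k$.

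In world $j$, a corridor step advances if its feature is in $c_j$, and otherwise leads to the dead state. Then $c_j$ is a $0$-affordance and $v(c_j)=1$. Only corridor $j$ reaches the goal.

Fix the agent's random bits. Say that an episode *finds* $j$ if its first action is $j$. In world $j$, an episode that does not find $j$ has return zero. Its outcome is determined by the earlier episodes and by the position, in $[k]$, of the first blocked step in the chosen corridor, if one is chosen.

Across all $m$ worlds, there are therefore at most $k^{t-1}$ histories of $t-1$ unsuccessful episodes. Each determines at most one first action in episode $t$. So $j$ is found within $T$ episodes for at most $\sum_{t=1}^Tk^{t-1}$ values of $j$.

Averaging over a uniform $j$ and the random bits, the mean return is at most $\frac1m\sum_{t=1}^Tk^{t-1}$. By (3), it is at least $1/2$. ∎

**Proof of Theorem 2 and Corollary 1.** Suppose $T$ episodes suffice. Lemma 4 with $k=1$ gives $w_1\le2T$, and with $k=2$ it gives $\log_2w_2\le T+1$. Both inequalities are trivial when the width is $1$. Hence $D\le3T+1$, which is the lower bound. With $H=2$, this argument uses only the tasks and worlds of Corollary 1, so there $D\le3n_0+1$.

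For the upper bound, suppose $w_2<\infty$. Theorem 1 gives an $(\varepsilon/2)$-reference with

$$\log\Lambda=\tilde O\big(d^3H^2\varepsilon^{-2}\log^2(2w_2)\big).$$

Substituting this into Theorem 4 gives the first upper bound. The second follows from $d\le w_1\le D$ and $\log_2(2w_2)\le D$. Together with $D\le3n_0+1$, it proves the corollary. ∎

### A.5 Proof of the Three Rates

**Lemma 5.** *For every class, $n_N(\mathcal C,H,\varepsilon)\le CNH\varepsilon^{-2}\log(H/\varepsilon)$.*

*Proof.* Set $\beta=\varepsilon/(3H)$ and $b=\log(1/\beta)/(8\beta)$. For each of the at most $N$ features, keep the sum $R(x)$ of $\Delta_h-\beta$ over all uses of $x$ so far. Start with all features allowed. In episode $t$, run $\pi_{g_t}$, where $g_t$ is the set of allowed features. After the episode, permanently remove every $x$ with $R(x)\ge b$.

Let $c$ be a $\xi$-affordance and $x\in c$. Given the past, a residual at $x$ lies in an interval of length one and has nonpositive mean. By Hoeffding's lemma, $\exp(8\beta R(x))$ is a nonnegative supermartingale starting at $1$. By Ville's inequality, $x$ is ever removed with probability at most $e^{-8\beta b}=\beta$. Equation (5) then gives

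$$\mathbb E\,v(g_t)\ge v(c)-H\beta.$$

Each $R(x)$ is below $b$ at the start of any episode that uses $x$, and grows by at most $H$ in that episode. So $R(x)\le b+H$ at the end. Summing (1) over episodes,

$$\sum_t\big(v(g_t)-G_t-H\xi\big)\le\sum_xR(x)+TH\beta\le N(b+H)+TH\beta.$$

Thus (3) holds when $T\ge3N(b+H)/\varepsilon$. ∎

**Proof of Theorem 3.** If $w_2<\infty$, Theorem 2 bounds $n_N$ independently of $N$.

Suppose $w_1<\infty$ and $w_2=\infty$. Theorem 4, with the uniform reference and $\Lambda=N$, gives $n_N=O(\log N)$. Lemma 4 with $k=2$ uses $m(m+3)$ pairs, so we may take $m=\Omega(\sqrt N)$. This gives $n_N=\Omega(\log N)$.

If $w_1=\infty$, Lemma 4 with $k=1$ and $m=\lfloor N/3\rfloor$ gives $n_N=\Omega(N)$. Lemma 5 gives the matching upper bound. ∎

### A.6 Proof of Remark 1

**Part 1.** If $H=1$, each $\pi_c$ uses at most one feature. In the proof of Theorem 1, we may take $Y_c$ to be the support of $o_c$. This gives an $\varepsilon$-reference with $\Lambda\le(2/\varepsilon+1)w_1$. By Theorem 4, every class with $w_1<\infty$ has finite sample complexity at horizon one.

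**Part 2.** Let $\mathcal X$ be the set of nonempty finite binary strings. For each infinite binary sequence $\omega$, let $c_\omega$ consist of the strings that are not prefixes of $\omega$.

A binary tree with five leaves has depth at least three. So among any five distinct sequences there is one, $\omega$, from which the others first depart at three or more different positions. A string in $c_\omega$ can be a prefix only of sequences that first depart from $\omega$ at one fixed position. Hence $w_2\le4$ and $D\le6$.

Now take the $2^H$ sequences that are zero after position $H$. For each, form $Y_\omega$ by flipping the last bit of each of its first $H$ nonempty prefixes. This family is $H$-exclusive. Lemma 4 with $k=H$ gives $H^T\ge2^{H-1}$.

**Part 3.** Here a candidate $f$ is correct if, at each pair whose feature it maps to a label in the menu, the world is within $\xi$ of the intent for that label. Its value is computed using those pairs and intents.

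For the upper bound, treat an action $a$ together with a label $\ell$ as one action, with feature $(\phi(s,a),\ell)$. The graph of a correct candidate is then a $\xi$-affordance with the same value.

For the lower bound, use the corridors of Lemma 4, with the labels occurring in the sets $Y_i$ as the menu. A step corresponding to $(x,\ell)$ has feature $x$. Its intent for label $\ell$ is to advance, and its intent for every other label is to enter the dead state. At the absorbing states, every intent is to stay. World $j$ advances exactly when $f_j(x)=\ell$. Then $f_j$ is correct in world $j$ and has value $1$, and the counting argument is unchanged. ∎
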